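# The price of user discrimination in sparse estimation of item parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rasch model, two responses per user on average are enough to estimate every item parameter at the parametric rate. Yang and Ma proved this by random pairing. They asked whether their approach extends to the logistic model in which each user also has an unknown discrimination. We show that no estimator can extend their guarantee, however narrow the range of the discriminations, and we determine the rates that replace it up to constants in the exponent.

With $n$ users, polynomially many items and a bounded expected number of responses per user, the minimax $\ell_\infty$ error is $n^{-\Theta(1/\log\log n)}$. A polynomial rate is possible if and only if users answer at least order $\log n$ items. When the items form $q+1\ge3$ tiers of equal difficulty, the local minimax error at almost every choice of difficulties is

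$$n^{-1/2}\exp\Big(\Theta\big((\log n)^{1/q}(\log\log n)^{1-1/q}\big)\Big).$$

Ranking the items remains as easy as in the Rasch model.

## 1 Introduction

Item response theory explains the answers of users to test items through latent traits of both. In the Rasch model, the log-odds that user $t$ fails item $i$ is the item's difficulty $\theta_i^\star$ minus the user's ability $\zeta_t^\star$. Suppose that each of $n$ users answers each of $m$ items with probability $p$. For bounded parameters, Yang and Ma (2024) showed that their random pairing maximum likelihood estimator (RP-MLE) obeys, with high probability,

$$\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^\star\|_\infty\lesssim\sqrt{\frac{\log n}{np}}\qquad\text{when } mp\ge2,\quad np\gtrsim\log^3n,\quad m\le n^{O(1)}.\tag{1}$$

The rate is optimal up to the logarithm. The notable feature of (1) is that it needs only two responses per user on average.

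The Rasch model treats all users as equally sensitive to difficulty. In their discussion, Yang and Ma pose the problem of extending random pairing to the two-parameter logistic (2PL) model

$$\mathbb P[X_{ti}=1]=\sigma\big(a_t^\star(\theta_i^\star-\zeta_t^\star)\big),\qquad \sigma(x)=\frac{e^x}{1+e^x},\tag{2}$$

where $a_t^\star$ is the unknown discrimination of user $t$. Pairing cancels $\zeta_t^\star$ but not $a_t^\star$. Two issues are unresolved:

- **Fundamental limits.** The failure of one cancellation does not exclude other estimators. The lower bound inherited from the Rasch model has order only $1/\sqrt{np}$.
- **The role of long records.** Under independent sampling, a few users answer far more than $mp$ items. Non-identification at a fixed test length therefore does not determine what can be estimated.

These issues lead to the question studied here:

*How accurately can item parameters be estimated from sparse responses when users differ in discrimination?*

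### 1.1 Main contributions

We let the discriminations vary in $[1-\eta,1+\eta]$, for any fixed $\eta\in(0,1/2]$. We prove lower bounds for all estimators and match them up to constants in the exponent.

- For bounded $mp$, the minimax $\ell_\infty$ error is $n^{-\Theta(1/\log\log n)}$. Consistent estimation is possible, but no polynomial rate is. The lower bound holds even if all abilities and all but one of the item parameters are known.
- For a polynomial rate, the condition $mp\ge2$ must be replaced by $mp\gtrsim\log n$, and this condition suffices.
- The parametric rate also fails at typical parameters of very simple item banks. Take three equally large tiers with difficulties $0,s,1$, and let $mp$ be bounded. For almost every $s$, the local minimax error for $s$ is $n^{-1/2}\exp(\Theta(\sqrt{\log n\log\log n}))$. We obtain the corresponding rate for every fixed number of tiers.

### 1.2 Prior art

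**Sparse Rasch estimation.** Nguyen and Zhang (2023) proved the $1/\sqrt{np}$ lower bound and analyzed a spectral method. After RP-MLE, Peng et al. (2025) studied maximum likelihood under sparse sampling, and Yang and Ma (2026) combined random pairing with Rank Centrality. These works assume a common discrimination. The idea of a user-specific discrimination goes back at least to Lumsden (1977). We know of no earlier minimax rate for (2) under sparse sampling.

**Incidental parameters.** Chamberlain (2010) showed how special the logit model is among binary panel models. For logit models with several individual effects and known loadings, Dano, Honoré and Weidner (2025) eliminate the effects through integer relations among the loadings. In (2), the loadings are the unknown parameters and typically satisfy no such relation.

Dhaene and Weidner (2023) study approximate elimination of individual effects. For a class of latent variable models, Cui and Xu (2026) give a superpolynomially decaying upper bound on the identification ambiguity as the number of observed variables grows. Our bounds are two-sided and concern estimation error with random record lengths.

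**Lower bounds and exponential sums.** We use Le Cam's method with moment-matched priors (Cai and Low, 2011; Wu and Yang, 2016), in a dual form following Donoho and Liu (1991) and Polyanskiy and Wu (2019). The scale $\log n/\log\log n$ is familiar from Poisson mixtures (Hengartner, 1997).

The quantity $d^q\log d$ comes from the inequalities for polynomials on exponential curves of Coman and Poletsky (2010) and Kadyrov and Lawrence (2014). We borrow the former paper's method of isolating one coefficient of an exponential sum. The additional ingredients here are an inequality for statistics of unbounded degree (Lemma 4) and a stability theorem for unknown frequencies (Lemma 5).

**Notation.** We write $\lambda=mp$. The positive constants $c,C$ may change between occurrences and depend only on the fixed quantities $\eta,q,\alpha,\beta$. The same holds for the constants in $\lesssim$, $O(\cdot)$ and $\Theta(\cdot)$. The distance from $x$ to the nearest integer is $\|x\|_{\mathbb T}$. The mean of a statistic $T$ under a law $Q$ is $QT$.

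## 2 Problem setup and a new estimator

This section defines the two estimation problems and describes the estimator used for tiered banks.

### 2.1 Problem setup

Each user-item pair is observed independently with probability $p$, and $\lambda\ge2$. The observed responses are independent and follow (2). The user parameters $w_t=(a_t,\zeta_t)$ are arbitrary unknown points of

$$\mathcal W=I\times[-1,1],\qquad I=[1-\eta,1+\eta].$$

**General banks.** Model (2) determines difficulties only up to location and scale, so we normalize them. Let $\mathcal P$ consist of the vectors $\boldsymbol\theta\in[0,1]^m$ that have minimum $0$, maximum $1$, and at least $m/4$ entries in each of $[0,1/3]$ and $[2/3,1]$. The last condition prevents the scale from resting on a few outlying items. Define

$$R=\inf_{\widehat{\boldsymbol\theta}}\ \sup_{\boldsymbol\theta\in\mathcal P,\ \boldsymbol w\in\mathcal W^n}\mathbb E\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty .$$

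**Tiered banks.** Fix $q\ge2$. The items are divided into $q+1$ known tiers of equal size, and every item in tier $l$ has difficulty $\vartheta_l$. The levels belong to

$$\mathcal V=\{(\vartheta_0,\dots,\vartheta_q)\in[0,1]^{q+1}:\vartheta_0=0,\ \vartheta_q=1\}.$$

"Almost every" refers to Lebesgue measure on the $q-1$ free levels. The local minimax risk at $\boldsymbol\vartheta^\star$ is

$$R(\boldsymbol\vartheta^\star)=\inf_{\widehat{\boldsymbol\vartheta}}\ \sup_{\substack{\boldsymbol\vartheta\in\mathcal V,\ \|\boldsymbol\vartheta-\boldsymbol\vartheta^\star\|_\infty\le n^{-1/4}\\ \boldsymbol w\in\mathcal W^n}}\mathbb E\|\widehat{\boldsymbol\vartheta}-\boldsymbol\vartheta\|_\infty .$$

### 2.2 Pattern matching estimator

Random pairing compares the patterns $(1,0)$ and $(0,1)$, which have the same total score. We compare many longer patterns with the same total score.

Given an integer $d$, set $D=4qd$ and $\mathcal J=\{\boldsymbol j\in\mathbb Z^q:\|\boldsymbol j\|_1\le D\}$. For $\boldsymbol j\in\mathcal J$, write $j_0=-\sum_{l=1}^qj_l$ and $\langle\boldsymbol j,\boldsymbol\vartheta\rangle=\sum_{l=1}^qj_l\vartheta_l$. A user with response probabilities $x_l=\sigma(a(\vartheta_l-\zeta))$ satisfies

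$$\prod_{l=0}^qx_l^{D+j_l}(1-x_l)^{D-j_l}=W_{\boldsymbol\vartheta}(w)\,e^{a\langle\boldsymbol j,\boldsymbol\vartheta\rangle},\qquad W_{\boldsymbol\vartheta}(w)=\prod_{l=0}^q\big(x_l(1-x_l)\big)^D.\tag{3}$$

For a probability measure $\pi$ on $\mathcal W$, define the Laplace transform

$$H_{\boldsymbol\vartheta,\pi}(z)=\int W_{\boldsymbol\vartheta}(w)\,e^{az}\,d\pi(w).$$

By (3), pattern frequencies evaluate this unknown function at the unknown points $\langle\boldsymbol j,\boldsymbol\vartheta\rangle$.

> **Algorithm 1: Pattern matching estimator**
>
> 1. Call a user eligible if they answered at least $2D$ items in every tier. Let $\omega$ be the known probability of eligibility. Keep each eligible user's first $2D$ responses in every tier.
> 2. For $\boldsymbol j\in\mathcal J$, count the eligible users whose kept responses in each tier $l$ are $D+j_l$ ones followed by $D-j_l$ zeros. Divide by $n\omega$ to obtain $\widehat H_{\boldsymbol j}$.
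> 3. Minimize $\max_{\boldsymbol j\in\mathcal J}|\widehat H_{\boldsymbol j}-H_{\boldsymbol\vartheta,\pi}(\langle\boldsymbol j,\boldsymbol\vartheta\rangle)|$ over $\boldsymbol\vartheta\in\mathcal V$ and probability measures $\pi$ on $\mathcal W$. Return the minimizing $\boldsymbol\vartheta$.

## 3 Main results

Section 3.1 treats general banks and Section 3.2 treats tiered banks. Section 3.3 considers a design in which all users answer the same number of items.

### 3.1 Minimax $\ell_\infty$ error and top-$K$ recovery

Define

$$L=\frac{\log n}{\log\big(e+\lambda^{-1}\log n\big)} .$$

**Theorem 1.** *The following hold for all sufficiently large $n$.*

*(a) If $m\ge3$ and $2\le\lambda\le\log n$, then $R\ge e^{-CL}$. The bound persists when the estimator knows all abilities and all item parameters except one.*

*(b) If $\lambda\ge2$ and $n^\beta\le m\le n^{1-\beta}$ for a fixed $\beta>0$, then $R\le e^{-cL}$.*

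The proofs are in Sections A.2 and C.2.

**Comparison with Yang and Ma (2024).** In the regime of part (b), all conditions of (1) hold. With $mp=2$, the error is thus polynomially small at $\eta=0$ and is $n^{-\Theta(1/\log\log n)}$ at every fixed $\eta>0$. The lower bound covers every estimator. In particular, it covers the partially Bayesian extension of RP-MLE that they suggest, when the true distribution of discriminations is unknown.

**Sample size requirement.** We have $L\gtrsim\log n$ exactly when $\lambda\gtrsim\log n$. In the regime of part (b), a polynomial rate is therefore attainable if and only if $mp\gtrsim\log n$.

**Top-$K$ recovery.** The loss concerns the spacing of the difficulties. Their order can still be found by counting, as in Shah and Wainwright (2018). We record this simple fact for contrast and for use in the upper bound.

**Proposition 1.** *Suppose $\boldsymbol\theta\in[0,1]^m$, $m\le n^\alpha$ and $np\ge C\log n$. With probability at least $1-n^{-10}$, item $i$ receives more responses equal to $1$ than item $j$, simultaneously for all pairs with $\theta_i-\theta_j\ge C\sqrt{\log n/(np)}$.*

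If the $K$th and $(K+1)$th largest difficulties differ by $\Delta_K$, the top $K$ items are therefore recovered once $np\gtrsim\log n/\Delta_K^2$. This is the sample complexity of RP-MLE in the Rasch model.

### 3.2 Local minimax error for tiered banks

A tiered bank has finitely many item parameters, and each is observed by a constant fraction of the users. At $\eta=0$, pairing responses across tiers gives error $O(n^{-1/2})$. For $\eta>0$, the answer involves

$$d_n=\Big(\frac{\log n}{\log\log n}\Big)^{1/q}.$$

**Theorem 2.** *There are $c_0,c,C>0$, depending only on $q$ and $\eta$, with the following property. For almost every $\boldsymbol\vartheta^\star\in\mathcal V$ and all sufficiently large $n$, if $m\ge\log n$ and $2\le\lambda\le c_0d_n$, then*

$$\frac1{\sqrt n}\Big(\frac{d_n}{\lambda}\Big)^{cd_n}\le R(\boldsymbol\vartheta^\star)\le\frac1{\sqrt n}\Big(\frac{d_n}{\lambda}\Big)^{Cd_n}.$$

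*Algorithm 1, with $d$ a suitable multiple of $d_n$, attains the upper bound without knowing $\boldsymbol\vartheta^\star$.*

For bounded $\lambda$, this is the rate displayed in the abstract. The proof is in Section A.3.

**Interpretation of the rate.** The factor lost relative to $n^{-1/2}$ exceeds every power of $\log n$ and is smaller than every power of $n$. Informally, records of length of order $d$ evaluate the Laplace transform at about $d^q$ points. These values determine the levels to accuracy $\exp(-\Theta(d^q\log d))$, so polynomial accuracy requires $d\gtrsim d_n$. Only a fraction $(\lambda/d)^{\Theta(d)}$ of users have such long records, and the effective sample size shrinks accordingly.

### 3.3 A fixed number of responses per user

Yang and Ma note that (1) also holds when each user answers a uniformly random set of exactly $k=mp$ items. Under (2), this design does not even permit consistent estimation.

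Call two item parameters *$k$-equivalent* if, for some two distributions on $\mathcal W$, they give the same law for a random user's record under this design.

**Proposition 2.** *(a) For every $k\ge2$ and $m\ge\max\{k,3\}$, the class $\mathcal P$ contains two $k$-equivalent vectors at $\ell_\infty$ distance at least $e^{-Ck}$.*

*(b) Suppose every tier has at least $k$ items. For almost every $\boldsymbol\vartheta^\star$ and all sufficiently large $k$,*

$$\sup\{\|\boldsymbol\vartheta-\boldsymbol\vartheta^\star\|_\infty:\boldsymbol\vartheta\in\mathcal V\text{ is $k$-equivalent to }\boldsymbol\vartheta^\star\}=\exp\big(-\Theta(k^q\log k)\big).$$

Thus the consistency in Theorems 1 and 2 at bounded $mp$ depends on the rare long records.

## 4 Discussion

The sparse guarantee for RP-MLE depends essentially on a common discrimination. Any fixed amount of heterogeneity changes the rate of estimation, although the top-$K$ guarantee survives. Three questions remain open.

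- **Constants in the exponents.** Our upper and lower constants differ, and the theorems describe orders as $n\to\infty$. In particular, Theorem 1 does not decide whether a large multiple of $\log n$ responses restores the exact rate (1).
- **Exceptional levels.** Theorem 2 excludes a null set that contains all rational levels. We have not determined the local rates on this set.
- **Computation.** Our estimators are minimum distance procedures that serve to certify the lower bounds. We make no claim about their computational efficiency.

## A Analysis

Section A.1 reduces the lower bounds to inequalities for polynomials. Sections A.2 and A.3 treat general and tiered banks, respectively.

### A.1 Reduction to polynomial inequalities

Let $Q_{\boldsymbol\theta,w}$ be the law of one user's record, including the set of observed items. Write $Q_{\boldsymbol\theta,\pi}=\int Q_{\boldsymbol\theta,w}\,d\pi(w)$. Given $\boldsymbol\theta\in[0,1]^m$, set $w_0=(1,0)$ and $Q_*=Q_{\boldsymbol\theta,w_0}$, and let $\|\cdot\|_*$ be the norm of $L^2(Q_*)$.

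Fix a compact set $\mathcal W_0\subset\mathcal W$ containing $w_0$. For a real statistic $T$ of one record, put

$$S(T)=\max_{w\in\mathcal W_0}|Q_{\boldsymbol\theta,w}T|.$$

**Lemma 1.** *Suppose that, for every $T$ and every $w\in\mathcal W_0$,*

$$|Q_{\boldsymbol\theta',w}T-Q_{\boldsymbol\theta,w}T|\le\tfrac12S(T)+\varepsilon\|T\|_* .\tag{4}$$

*Then there are probability measures $\pi,\pi'$ on $\mathcal W_0$ with $\chi^2(Q_{\boldsymbol\theta',\pi'}\,\|\,Q_{\boldsymbol\theta,\pi})\le2\varepsilon^2$. If $\varepsilon\le1/(2\sqrt n)$, every estimator has maximal risk at least $\|\boldsymbol\theta-\boldsymbol\theta'\|_\infty/4$ over $\{\boldsymbol\theta,\boldsymbol\theta'\}\times\mathcal W_0^n$.*

*Proof.* Identify laws with their densities in the finite-dimensional space $L^2(Q_*)$. The sets

$$\mathcal K=\{Q_{\boldsymbol\theta,\pi}:\pi(\{w_0\})\ge1/2\},\qquad\mathcal K'=\{Q_{\boldsymbol\theta',\pi'}\}$$

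are compact and convex. Suppose their distance $\Delta$ is positive, and let $T$ be the normalized difference of a closest pair. Then $\|T\|_*=1$, $Q_*T=0$ and

$$\Delta=\min_{Q\in\mathcal K'}QT-\max_{Q\in\mathcal K}QT.$$

Let $g_-\le0\le g_+$ be the minimum and maximum of $Q_{\boldsymbol\theta,w}T$ on $\mathcal W_0$. The maximum over $\mathcal K$ is $g_+/2$. By (4), the minimum over $\mathcal K'$ is at most $g_-+(g_+-g_-)/2+\varepsilon$. Hence $\Delta\le g_-/2+\varepsilon\le\varepsilon$. Every law in $\mathcal K$ dominates $Q_*/2$, which gives the $\chi^2$ bound.

Now draw the users independently from $\pi$ or from $\pi'$. The two laws of the data have $\chi^2$ divergence at most $e^{1/2}-1<1$, so their total variation distance is at most $1/2$. The two Bayes risks therefore sum to at least $\|\boldsymbol\theta-\boldsymbol\theta'\|_\infty/2$. ∎

Let $g(\boldsymbol x)$ be the mean of $T$ when item $i$ has response probability $x_i$. This is a polynomial that is affine in each $x_i$. Let $g_{<d}$ be the sum of its terms of total degree less than $d$.

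**Lemma 2.** *There is an absolute constant $C_0\ge4$ such that, for $d\ge4\lambda$ and complex $\boldsymbol x$ with $\|\boldsymbol x\|_\infty\le2$,*

$$|g(\boldsymbol x)-g_{<d}(\boldsymbol x)|\le\tau_d\|T\|_*,\qquad\tau_d=(C_0\lambda/d)^{d/2}.\tag{5}$$

*Under the design with exactly $k$ responses, the same inequality holds with $d=k+1$ and $\tau_d=0$.*

*Proof.* Put $x_i^*=\sigma(\theta_i)$, so that $x_i^*(1-x_i^*)\ge1/6$. We have $g(\boldsymbol x)=Q_*(T\,\Lambda_{\boldsymbol x})$, where

$$\Lambda_{\boldsymbol x}=\prod_{i\text{ observed}}\Big(\frac{x_i}{x_i^*}\Big)^{X_i}\Big(\frac{1-x_i}{1-x_i^*}\Big)^{1-X_i}.$$

If $\|\boldsymbol x\|_\infty\le r$ and $r\ge1$, independence gives

$$Q_*|\Lambda_{\boldsymbol x}|^2=\prod_{i=1}^m\Big(1+\frac{p\,|x_i-x_i^*|^2}{x_i^*(1-x_i^*)}\Big)\le e^{24\lambda r^2}.$$

By Cauchy–Schwarz, $|g(\boldsymbol x)|\le e^{12\lambda r^2}\|T\|_*$.

For $\|\boldsymbol x\|_\infty\le2$, apply Cauchy's estimate to $z\mapsto g(z\boldsymbol x)$ on the circle of radius $\rho=\sqrt{d/\lambda}\ge2$. The terms of degree at least $d$ contribute at most $2\rho^{-d}e^{48d}\|T\|_*$, which proves (5).

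With exactly $k$ responses, $g$ has degree at most $k$. ∎

### A.2 Analysis for the worst-case lower bound

We prove Theorem 1(a) and Proposition 2(a). Take $\mathcal W_0=I\times\{0\}$, so all abilities are zero. Let

$$\boldsymbol\theta=(\tfrac12,0,\dots,0,1,\dots,1),\qquad\boldsymbol\theta'=\boldsymbol\theta+\delta\boldsymbol e_1,$$

with the zeros and ones split as evenly as possible. Both vectors lie in $\mathcal P$ for $0<\delta\le1/2$.

Fix $T$. On vectors $(s,\frac12,\dots,\frac12,u,\dots,u)$, the polynomial $g_{<d}$ equals $A(u)+sB(u)$, where $A$ and $B$ have degree less than $d$. With $y=e^{a/2}$, its value at the response probabilities of the user $(a,0)$ under $\boldsymbol\theta$ is

$$G(y)=A\Big(\frac{y^2}{1+y^2}\Big)+\frac{y}{1+y}\,B\Big(\frac{y^2}{1+y^2}\Big).$$

Let $Y=\{e^{a/2}:a\in I\}\subset[1.2,2.2]$. By (5), $|G|\le S(T)+\tau_d\|T\|_*$ on $Y$.

The function $(1+y)(1+y^2)^dG(y)$ is a polynomial of degree at most $2d+1$. By Chebyshev's extremal inequality, a degree-$N$ polynomial bounded by $1$ on $Y$ is bounded by $(24/|Y|)^N$ on $[-3,3]$. Therefore

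$$|G(-y)|\le C^d\big(S(T)+\tau_d\|T\|_*\big),\qquad y\in Y.$$

Replacing $y$ by $-y$ leaves the arguments of $A$ and $B$ unchanged, so

$$G(y)-G(-y)=\frac{2y}{1-y^2}\,B(\sigma(a)).$$

It follows that $|B(\sigma(a))|\le C_1^d(S(T)+\tau_d\|T\|_*)$ on $I$, for some $C_1\ge1$.

Passing to $\boldsymbol\theta'$ changes $s$ by at most $\delta$ and leaves $u$ fixed. Set $\delta=C_1^{-d}/2$. Two further applications of (5) give (4) with $\varepsilon=3\tau_d$. Taking $d=k+1$ and $\tau_d=0$ proves Proposition 2(a).

For Theorem 1(a), put $r=\lambda^{-1}\log n\ge1$. Then $L/\lambda=r/\log(e+r)\ge c\sqrt{e+r}$. Choose $d=\lceil C_2L\rceil$, with $C_2\ge4$ large enough that $d/(C_0\lambda)\ge\sqrt{e+r}$. This gives

$$\log(1/\tau_d)\ge\frac d4\log(e+r)\ge\log n .$$

Thus $3\tau_d\le1/(2\sqrt n)$ for large $n$, and Lemma 1 yields $R\ge\delta/4\ge e^{-CL}$. ∎

### A.3 Analysis for tiered banks

Call $\boldsymbol\vartheta\in\mathcal V$ *$d$-regular* if the $d^{q-1}$ points

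$$\sum_{l=1}^{q-1}j_l\vartheta_l\pmod 1,\qquad0\le j_l<d,\tag{6}$$

have two properties:

1. Any two of them are at distance at least $d^{-q-1}$ on the circle.
2. Every half-open arc of length $h=d^{3/2-q}$ contains at least $\sqrt d/4$ of them.

The following three lemmas are proved in Section B.

**Lemma 3.** *For almost every $\boldsymbol\vartheta^\star$ and all sufficiently large $d$, every $\boldsymbol\vartheta\in\mathcal V$ with $\|\boldsymbol\vartheta-\boldsymbol\vartheta^\star\|_\infty\le d^{-q-3}$ is $d$-regular.*

In the next lemma, $\mathcal W_0=\mathcal W$, and we regard $g$ as a polynomial in the $q+1$ tier probabilities. This substitution preserves homogeneous parts, so (5) remains valid.

**Lemma 4.** *Suppose that $d\ge2$, $\boldsymbol\vartheta$ is $d$-regular and (5) holds. Then*

$$M:=\max_{\boldsymbol x\in\mathbb C^{q+1},\ \|\boldsymbol x\|_\infty\le2}|g(\boldsymbol x)|\le e^{C_3d^q\log d}S(T)+2\tau_d\|T\|_* ,$$

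*where $C_3$ depends only on $q$ and $\eta$.*

**Lemma 5.** *Let $d$ be sufficiently large and let $\boldsymbol\vartheta$ be $d$-regular. Suppose that $\widetilde{\boldsymbol\vartheta}\in\mathcal V$ and probability measures $\pi,\widetilde\pi$ on $\mathcal W$ satisfy*

$$\max_{\boldsymbol j\in\mathcal J}\big|H_{\boldsymbol\vartheta,\pi}(\langle\boldsymbol j,\boldsymbol\vartheta\rangle)-H_{\widetilde{\boldsymbol\vartheta},\widetilde\pi}(\langle\boldsymbol j,\widetilde{\boldsymbol\vartheta}\rangle)\big|\le\varepsilon .$$

*Then $\|\widetilde{\boldsymbol\vartheta}-\boldsymbol\vartheta\|_\infty\le e^{Cd}\varepsilon+e^{-cd^q\log d}$.*

#### A.3.1 Proof of Theorem 2

Fix $\boldsymbol\vartheta^\star$ as in Lemma 3.

**Lower bound.** Move $\vartheta_1^\star$ by $\delta\le1/2$, in a direction that stays in $[0,1]$. Every user's response probability on tier $1$ changes by at most $\delta$. Cauchy's estimate bounds each partial derivative of $g$ by $M$ on $[0,1]^{q+1}$. By Lemma 4, condition (4) therefore holds with

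$$\varepsilon=2\delta\tau_d\qquad\text{whenever}\qquad\delta\le\tfrac12e^{-C_3d^q\log d}.\tag{7}$$

Take $d=\lfloor c_1d_n\rfloor$, with $c_1\le1$ small enough that $C_3d^q\log d\le\frac14\log n$. If $c_0\le(c_1/(2C_0))^2$, then $d/(C_0\lambda)\ge\sqrt{d_n/\lambda}$, and in particular $d\ge4\lambda$.

Set $\delta=1/(4\sqrt n\,\tau_d)$. Since $d\log d=o(\log n)$, we have $\delta=n^{-1/2+o(1)}\le n^{-1/4}/2$. Thus (7) holds, and the perturbed levels lie in the local parameter set. Lemma 1 gives

$$R(\boldsymbol\vartheta^\star)\ge\frac1{16\sqrt n}\Big(\frac{d_n}\lambda\Big)^{d/4}.$$

**Upper bound.** Take $d=\lceil C_4d_n\rceil$, with $C_4\ge1$ large enough that the last term in Lemma 5 is at most $1/n$. For large $n$, every $\boldsymbol\vartheta$ in the local parameter set is $d$-regular, and every tier has at least $2D$ items. Lemma 6 in Section D gives $\omega\ge(c\lambda/d)^{Cd}$.

Let $\pi$ be the empirical distribution of the true user parameters. By (3), $\widehat H_{\boldsymbol j}$ has mean $H_{\boldsymbol\vartheta,\pi}(\langle\boldsymbol j,\boldsymbol\vartheta\rangle)$. It is a sum of $n$ independent indicators, each of mean at most $\omega$, divided by $n\omega$. Its variance is therefore at most $1/(n\omega)$.

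The output of Algorithm 1 satisfies the hypothesis of Lemma 5 with $\varepsilon=2\max_{\boldsymbol j}|\widehat H_{\boldsymbol j}-\mathbb E\widehat H_{\boldsymbol j}|$. Hence

$$\mathbb E\|\widehat{\boldsymbol\vartheta}-\boldsymbol\vartheta\|_\infty\le\frac{2e^{Cd}(2D+1)^q}{\sqrt{n\omega}}+\frac1n\le\frac1{\sqrt n}\Big(\frac{d_n}\lambda\Big)^{Cd_n},$$

where the last step uses $d_n/\lambda\ge2$. ∎

#### A.3.2 Proof of Proposition 2(b)

For the lower bound, apply (7) and Lemma 1 with $d=k+1$ and $\tau_d=0$.

For the upper bound, take $d=\lfloor k/(8q(q+1))\rfloor$. Then $2D(q+1)\le k$, so users are eligible with positive probability. By (3), $k$-equivalent levels satisfy the hypothesis of Lemma 5 with $\varepsilon=0$. ∎

## B Proofs for Section A.3

### B.1 Proof of Lemma 3

Draw the free levels independently and uniformly from $[0,1]$.

For nonzero $\boldsymbol j\in\mathbb Z^{q-1}$, the probability that $\|\sum_lj_l\vartheta_l^\star\|_{\mathbb T}<\|\boldsymbol j\|_\infty^{-q}$ is at most $2\|\boldsymbol j\|_\infty^{-q}$. These probabilities are summable. By Borel–Cantelli, almost surely the points (6) are $c(\boldsymbol\vartheta^\star)d^{-q}$-separated for every $d$, with $c(\boldsymbol\vartheta^\star)>0$.

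The Erdős–Turán inequality states that, for $N$ points $y_i$ on the circle, the number in an arc $A$ differs from $N|A|$ by at most

$$C\Big(1+\sum_{s=1}^N\frac1s\Big|\sum_ie^{2\pi\mathrm i sy_i}\Big|\Big).$$

For the points (6), this is at most $C(1+E_d)$, where

$$E_d=\sum_{s=1}^{d^{q-1}}\frac1s\prod_{l=1}^{q-1}\min\{d,\|s\vartheta_l^\star\|_{\mathbb T}^{-1}\}.$$

We have $\mathbb EE_d=O(\log^qd)$, and $E_d$ is nondecreasing in $d$. Markov's inequality and Borel–Cantelli along powers of two give $E_d=O(d^{1/4})$ for all large $d$, almost surely. Every arc of length $h/2$ then contains at least $\sqrt d/4$ points.

Changing the levels by at most $d^{-q-3}$ moves each point by at most $qd^{-q-2}$. This is $o(d^{-q})$ and $o(h)$, so both properties hold for the changed levels when $d$ is large. ∎

### B.2 Proof of Lemma 4

Write $S=S(T)\le M$. Pass to odds by setting

$$G(\boldsymbol o)=g\Big(\frac{o_0}{1+o_0},\dots,\frac{o_q}{1+o_q}\Big).$$

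This function is holomorphic and bounded by $M$ when every $\operatorname{Re}o_l>-1/2$. Let $\sum_{\boldsymbol\gamma}G_{\boldsymbol\gamma}\boldsymbol o^{\boldsymbol\gamma}$ be its Taylor series at zero.

**Continuation in the ability.** Fix $a\in I$. Since $e^{a\vartheta_l}<5$, the function

$$\phi(u)=G(ue^{a\vartheta_0},\dots,ue^{a\vartheta_q})$$

is holomorphic and bounded by $M$ on $\operatorname{Re}u>-1/10$. It is bounded by $S$ on the segment $[e^{-1/2},e^{1/2}]$, because each such $u$ equals $e^{-a\zeta}$ for some $\zeta\in[-1,1]$.

The two-constants theorem gives $|\phi(u)|\le S^{\kappa(u)}M^{1-\kappa(u)}$, where $\kappa(u)$ is the harmonic measure of the segment in the slit half-plane. On $|u|\le1/20$, we have $\kappa(u)\ge\kappa$ for an absolute constant $\kappa\in(0,1)$. Cauchy's estimate for the coefficient of $u^r$ yields

$$\Big|\sum_{|\boldsymbol\gamma|=r}G_{\boldsymbol\gamma}e^{a\nu_{\boldsymbol\gamma}}\Big|\le20^rS^\kappa M^{1-\kappa}\quad(a\in I),\qquad\nu_{\boldsymbol\gamma}=\sum_l\gamma_l\vartheta_l .\tag{8}$$

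**Isolating a coefficient.** Fix $r<d$. The sum in (8) has at most $d^q$ frequencies, all in $[0,d]$. They are $d^{-q-1}$-separated. Indeed, two multi-indices of size $r$ either differ in a free coordinate, in which case regularity applies, or have frequencies that differ by a nonzero integer.

Let $s=\eta d^{-q}$, and let $\mathsf E$ shift the argument $a$ by $s$. Apply

$$\prod_{\boldsymbol\gamma'\ne\boldsymbol\gamma,\ |\boldsymbol\gamma'|=r}(\mathsf E-e^{s\nu_{\boldsymbol\gamma'}})$$

to the sum in (8) and evaluate at $a=1$. Only arguments in $I$ are used, and each factor increases the bound by at most $1+e<4$. The result equals

$$G_{\boldsymbol\gamma}e^{\nu_{\boldsymbol\gamma}}\prod_{\boldsymbol\gamma'\ne\boldsymbol\gamma}(e^{s\nu_{\boldsymbol\gamma}}-e^{s\nu_{\boldsymbol\gamma'}}).$$

Each difference has modulus at least $sd^{-q-1}$. Consequently,

$$|G_{\boldsymbol\gamma}|\le e^{Cd^q\log d}S^\kappa M^{1-\kappa}\qquad\text{for }|\boldsymbol\gamma|<d .$$

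**Returning to probabilities.** The function

$$\sum_{|\boldsymbol\gamma|<d}G_{\boldsymbol\gamma}\prod_l\Big(\frac{x_l}{1-x_l}\Big)^{\gamma_l}$$

has the same Taylor terms of degree less than $d$ as $g$. It is bounded by $\sum_{|\boldsymbol\gamma|<d}|G_{\boldsymbol\gamma}|$ on $\|\boldsymbol x\|_\infty\le1/2$. Cauchy's estimate for its homogeneous parts bounds $|g_{<d}|$ by $4^d\sum_{|\boldsymbol\gamma|<d}|G_{\boldsymbol\gamma}|$ on $\|\boldsymbol x\|_\infty\le2$. Together with (5), this gives

$$M\le e^{Cd^q\log d}S^\kappa M^{1-\kappa}+\tau_d\|T\|_* .$$

Either $M\le2\tau_d\|T\|_*$, or the first term is at least $M/2$. In the latter case, $M\le(2e^{Cd^q\log d})^{1/\kappa}S$. ∎

### B.3 Proof of Lemma 5

Write $H$ and $\widetilde H$ for the two transforms, and set

$$F=H-\widetilde H,\qquad K=\widetilde H',\qquad\boldsymbol v=\widetilde{\boldsymbol\vartheta}-\boldsymbol\vartheta,\qquad\delta=\|\boldsymbol v\|_\infty .$$

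Note that $v_q=0$. Both $H$ and $\widetilde H$ are Laplace transforms of positive measures on $[1/2,3/2]$ with mass in $[e^{-Cd},1]$. Hence, for some $C_5$,

$$e^{-C_5d}\le K\le e^{C_5d},\qquad|K'|\le e^{C_5d}\qquad\text{on }[-D,D].\tag{9}$$

For $\boldsymbol j\in\mathcal J$ and $y=\langle\boldsymbol j,\boldsymbol\vartheta\rangle$, the hypothesis reads

$$\big|F(y)-\big(\widetilde H(y+\langle\boldsymbol j,\boldsymbol v\rangle)-\widetilde H(y)\big)\big|\le\varepsilon,\tag{10}$$

with both arguments of $\widetilde H$ in $[-D,D]$. We may assume $\delta>2e^{C_5d}\varepsilon$, since otherwise the lemma holds.

For a shift $\boldsymbol s\in\mathbb Z^{q-1}$ with $\|\boldsymbol s\|_1\le qd$, call $y=\langle\boldsymbol j,\boldsymbol\vartheta\rangle\in[-2d,2d]$ an *$\boldsymbol s$-node* if

$$(j_1,\dots,j_{q-1})\in\boldsymbol s+\{0,\dots,d-1\}^{q-1},\qquad j_q\in\mathbb Z.$$

Every node has $\|\boldsymbol j\|_1\le2d+2\sum_{l<q}|j_l|\le D-1$. Modulo one, the $\boldsymbol s$-nodes are a rotation of the points (6). They are therefore $d^{-q-1}$-separated, and every half-open interval of length $h$ in $[-2d,2d]$ contains at least $\sqrt d/4$ of them.

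**Step 1: a preliminary bound from sign changes.** Choose $l$ with $|v_l|=\delta$, and use the two shifts $\pm qd\operatorname{sgn}(v_l)\boldsymbol e_l$. Their nodes satisfy, respectively,

$$\pm\langle\boldsymbol j,\boldsymbol v\rangle\ge qd\delta-(q-1)d\delta\ge\delta .$$

By (9) and (10), $\pm F\ge\delta e^{-C_5d}/2$ at these nodes. Thus $F$ has a zero in every half-open interval of length $h$ in $[-d,d]$. Since $h\le d^{-1/2}$, it has at least $d^{3/2}$ distinct zeros there.

Apply Lemma 7 of Section D to $\lceil d^{3/2}\rceil$ of these zeros, evaluating at one of the nodes above. We obtain

$$\tfrac12\delta e^{-C_5d}\le2e^{6d}\big(33/\sqrt d\big)^{d^{3/2}}.$$

For large $d$, this implies

$$\delta\le e^{-d^{3/2}}.\tag{11}$$

**Step 2: approximate functional equations.** Put $\Phi=F/K$. Taylor's theorem, (9) and (10) give

$$|\Phi(\langle\boldsymbol j,\boldsymbol\vartheta\rangle)-\langle\boldsymbol j,\boldsymbol v\rangle|\le e^{Cd}(\varepsilon+\delta^2),\qquad\boldsymbol j\in\mathcal J.\tag{12}$$

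For $1\le l\le q$, define

$$\begin{aligned}G_l(x)&=K(x)K(x+\vartheta_l)\big[\Phi(x+\vartheta_l)-\Phi(x)-v_l\big]\\&=K(x)F(x+\vartheta_l)-F(x)K(x+\vartheta_l)-v_lK(x)K(x+\vartheta_l).\end{aligned}$$

The second expression shows that $G_l$ is the Laplace transform of a signed measure on $[1,3]$ with total variation at most $C$. Applying (12) to $\boldsymbol j$ and $\boldsymbol j+\boldsymbol e_l$ gives $|G_l|\le e^{Cd}(\varepsilon+\delta^2)$ at every $\boldsymbol0$-node.

Fix $x\in[0,1]$ and put $N=\lfloor d/h\rfloor$. Consider $2N+1$ consecutive intervals of length $h$, with the middle one centered at $x$. Select $b=\lceil\sqrt d/4\rceil$ of the $\boldsymbol0$-nodes from each interval. This gives $Z$ nodes, with $d^q/4\le Z\le Cd^q$.

In Lemma 7, the interpolation constant for these nodes is at most $e^{C\sqrt d\log d}$. The remainder is at most $Ce^{6d}(132d^{1-q})^{d^q/4}$. Dividing the resulting bound on $G_l(x)$ by $K(x)K(x+\vartheta_l)$, we get

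$$|\Phi(x+\vartheta_l)-\Phi(x)-v_l|\le\xi:=e^{Cd}(\varepsilon+\delta^2)+e^{-cd^q\log d},\qquad x\in[0,1].\tag{13}$$

**Step 3: averaging over a period.** For $l=q$, inequality (13) says that $\Phi$ is nearly $1$-periodic. For every $l$,

$$\int_0^1[\Phi(x+\vartheta_l)-\Phi(x)]\,dx=\int_0^{\vartheta_l}[\Phi(x+1)-\Phi(x)]\,dx .$$

The left side is within $\xi$ of $v_l$, and the right side is within $\xi$ of zero. Hence $\delta\le2\xi$. By (11), the term $2e^{Cd}\delta^2$ is at most $\delta/2$ for large $d$. Moving it to the left proves the lemma. ∎

## C Proofs of the upper bounds in Section 3.1

### C.1 Proof of Proposition 1

Divide the number of ones received by item $i$ by $np$. The result has mean $\mu(\theta_i)$, where

$$\mu(s)=\frac1n\sum_t\sigma(a_t(s-\zeta_t)).$$

All arguments of $\sigma$ lie in $[-3,3]$, so $\mu'\ge1/50$ on $[0,1]$. By Bernstein's inequality and a union bound, all $m$ normalized counts are within $C\sqrt{\log n/(np)}$ of their means with probability at least $1-n^{-10}$. The claim follows. ∎

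### C.2 Proof of Theorem 1(b)

We use a user's average response probabilities on easy and on hard items as coordinates for that user's two parameters.

**Constructing the estimator.** Rank the items by their counts among the first half of the users. Let $\mathcal A$ and $\mathcal B$ be the lowest and highest $\lceil m/4\rceil$ items. Since $np\ge n^\beta$, Proposition 1 shows that, with probability $1-O(n^{-10})$,

$$\theta_i\le0.4\ \text{ on }\mathcal A,\qquad\theta_i\ge0.6\ \text{ on }\mathcal B.\tag{14}$$

Condition on the first half of the data and assume (14). Choose disjoint sets $A_1,\dots,A_4\subset\mathcal A$ and $B_1,\dots,B_4\subset\mathcal B$, each of size $\lfloor m/16\rfloor$.

Let $x_{ti}$ be the response probabilities of the remaining users. For each $s\in\{1,2,3,4\}$, let $U_t$ and $V_t$ be their averages over $A_s$ and $B_s$. In this section, put $D=\lfloor c_1L\rfloor$ for a small constant $c_1$. We estimate the averages over these users of

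$$U_t^jV_t^l\quad\text{and}\quad x_{ti}U_t^jV_t^l,\qquad0\le j,l\le D,\quad i\notin A_s\cup B_s.\tag{15}$$

Let $\omega$ be the probability that a user answers at least $D$ items in each of $A_s$ and $B_s$. For such a user, multiply $j$ randomly chosen responses in $A_s$ and $l$ in $B_s$, sampled without replacement, and divide by $\omega$. Other users contribute zero. For the second moment type in (15), multiply further by $X_{ti}/p$ if item $i$ is observed, and by zero otherwise.

The selected items are uniform subsets of $A_s$ and $B_s$. Coupling with sampling with replacement bounds the bias by $CD^2/m$. Lemma 6 gives

$$\log(1/\omega)\le CD\log(e+\lambda^{-1}\log n)\le Cc_1\log n,$$

so $\omega\ge n^{-\beta/4}$ for small $c_1$. Each contribution lies in $[0,1/(p\omega)]$ and has mean at most one. By Bernstein's inequality, with probability $1-O(n^{-10})$ all estimates have error at most

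$$C\sqrt{\frac{\log n}{np\omega}}+\frac{CD^2}m\le n^{-\beta/4}.$$

Return any $\widetilde{\boldsymbol\theta}\in\mathcal P$ that satisfies (14) and, with some user parameters in $\mathcal W$, matches all these estimates to within $n^{-\beta/4}$. If there is none, return an arbitrary element of $\mathcal P$. On the events above, the truth is a candidate.

**An analytic change of coordinates.** Fix $s$ and a vector $\boldsymbol\theta$ satisfying (14). Define

$$\Gamma(a,b)=\Big(\frac1{|A_s|}\sum_{i\in A_s}\sigma(a\theta_i+b),\ \frac1{|B_s|}\sum_{i\in B_s}\sigma(a\theta_i+b)\Big).$$

Given $u\in(0,1)$ and $a\in\mathbb R$, a unique $b(a)$ makes the first coordinate equal to $u$. Implicit differentiation gives $b'(a)\in[-0.4,0]$. For $i\in B_s$, the function $a\theta_i+b(a)$ thus has derivative at least $0.2$, and it equals $\sigma^{-1}(u)$ at $a=0$. Therefore $\Gamma$ is a bijection from $\mathbb R^2$ onto $(0,1)^2$.

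All points $(U_t,V_t)$ lie in $\mathcal S=[\sigma(-3),\sigma(3)]^2$. The preceding derivative bounds give $|a|\le30$ and $|b|\le15$ on $\Gamma^{-1}(\mathcal S)$. The Jacobian determinant is the product of two averages of $\sigma'$ and the difference of two weighted mean difficulties, one on $A_s$ and one on $B_s$. By (14), its modulus is bounded below by an absolute constant on $\Gamma^{-1}(\mathcal S)$.

The map $\Gamma$ is also holomorphic and uniformly bounded for $|\operatorname{Im}a|,|\operatorname{Im}b|<1$. The inverse function theorem therefore supplies holomorphic local inverses on balls of an absolute radius around all points of $\mathcal S$. They continue the real-analytic global inverse, so they agree on overlaps. Consequently, the functions

$$f_i(u,v)=\sigma(a\theta_i+b),\qquad(a,b)=\Gamma^{-1}(u,v),$$

are holomorphic and uniformly bounded on a fixed complex neighborhood of $\mathcal S$. They satisfy $x_{ti}=f_i(U_t,V_t)$. Define $\widetilde f_i$ from $\widetilde{\boldsymbol\theta}$ in the same way.

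**Comparing the two fits.** Let $\nu$ and $\widetilde\nu$ be the empirical distributions of $(U_t,V_t)$ under the true and fitted parameters. Let $\psi$ be holomorphic and bounded by a constant on the neighborhood above. By Bernstein's approximation theorem, its tensor Chebyshev coefficients on $\mathcal S$ decay geometrically. Truncation gives a polynomial of degree at most $D$ in each variable, with uniform error $Ce^{-cD}$ and monomial coefficients of total modulus at most $C^D$.

The true and fitted moments (15) differ by at most $2n^{-\beta/4}$. For small $c_1$ and $i\notin A_s\cup B_s$, it follows that

$$\Big|\int\psi\,d\nu-\int\psi\,d\widetilde\nu\Big|+\Big|\int\psi f_i\,d\nu-\int\psi\widetilde f_i\,d\widetilde\nu\Big|\le Ce^{-cD}+C^Dn^{-\beta/4}\le Ce^{-cD}.$$

Use the second comparison with $\psi=f_i-\widetilde f_i$ and the first with $\psi=(f_i-\widetilde f_i)\widetilde f_i$. Together they give

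$$\int(f_i-\widetilde f_i)^2\,d\nu\le Ce^{-cD}=:\xi^2.\tag{16}$$

Fix items $i_0,i_1$ with $\theta_{i_0}=0$ and $\theta_{i_1}=1$. For any item $i$, one of the four sets $A_s\cup B_s$ avoids $i$, $i_0$ and $i_1$. Use that $s$ and sum (16) over the three items. Some user $t$ then has all three differences of size $O(\xi)$ at $(U_t,V_t)$.

Put $\rho=\widetilde\theta_{i_1}-\widetilde\theta_{i_0}$. Taking logits, which are bounded, and subtracting the equation for $i_0$, we obtain for some $\widetilde a$

$$a_t=\widetilde a\rho+O(\xi),\qquad a_t\theta_i=\widetilde a(\widetilde\theta_i-\widetilde\theta_{i_0})+O(\xi).$$

Since $a_t\ge1/2$ and $|\rho|\le1$, we have $|\widetilde a|\ge1/3$ for large $n$. Hence, uniformly in $i$,

$$\widetilde\theta_i=\widetilde\theta_{i_0}+\rho\theta_i+O(\xi).$$

Both vectors satisfy (14), so $\rho>0$. Both have minimum $0$ and maximum $1$, so $\widetilde\theta_{i_0}=O(\xi)$ and $\rho=1+O(\xi)$. Thus $\|\widetilde{\boldsymbol\theta}-\boldsymbol\theta\|_\infty=O(\xi)$.

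The loss is always at most one, so the exceptional events add $O(n^{-10})$ to the risk. As $L\to\infty$ and $L\le\log n$, the total is at most $e^{-cL}$. ∎

## D Auxiliary lemmas

**Lemma 6 (Long records).** *For integers $N\ge D\ge1$,*

$$\mathbb P[\mathrm{Bin}(N,p)\ge D]\ge\big(\tfrac13\min\{1,Np/D\}\big)^D.$$

*Proof.* Take $D$ disjoint blocks of $\lfloor N/D\rfloor\ge N/(2D)$ trials. Independently, each block contains a success with probability at least $1-e^{-Np/(2D)}\ge\frac13\min\{1,Np/D\}$. ∎

**Lemma 7 (Interpolation of Laplace transforms).** *Let $G(x)=\int e^{ax}\,d\mu(a)$ for a real signed measure $\mu$ on $[0,3]$ with total variation $\|\mu\|$. For $x\in[-2d,2d]$ and distinct nodes $y_1,\dots,y_Z\in[-2d,2d]$,*

$$|G(x)|\le\Lambda\max_i|G(y_i)|+\|\mu\|\,e^{6d}\Big(\frac{33d}Z\Big)^Z,\qquad\Lambda=\sum_i\prod_{j\ne i}\frac{|x-y_j|}{|y_i-y_j|}.$$

*Suppose in addition that the nodes are $\Delta$-separated and consist of $b$ points from each interval*

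$$[x+(s-\tfrac12)h,\ x+(s+\tfrac12)h),\qquad s=-N,\dots,N,$$

*where $N\ge1$ and $h,\Delta\le1$. Then $\Lambda\le Z(N+1)^{4b}\Delta^{-3b}$.*

*Proof.* On $[-2d,2d]$, we have $|G^{(Z)}|\le\|\mu\|3^Ze^{6d}$. The Lagrange remainder is therefore at most $\|\mu\|e^{6d}(12d)^Z/Z!$. The bound $Z!\ge(Z/e)^Z$ proves the first claim.

For the second, measure distances in units of $h$, and fix a node $y_i$ in interval $r$. A node in interval $s$ is within $|s|+1$ of $x$. The numerator of the $i$th term is thus at most $((N+1)!)^{2b}$.

In the denominator, at most $3b$ nodes lie in intervals with $|s-r|\le1$, and each contributes at least $\Delta$. Every other node contributes at least $|s-r|-1$. The denominator is therefore at least

$$\Delta^{3b}\big[(N-r-1)_+!\,(N+r-1)_+!\big]^b\ge\Delta^{3b}((N-1)!)^{2b},$$

by log-convexity of the factorial. Dividing and summing over the $Z$ nodes completes the proof. ∎
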